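# Eigenvectors with a Robustness Margin Can Be Found in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust eigenvector is only known to attract the tensor power method from nearby. We show that a quantitative form of robustness is enough to find it. Suppose that a real symmetric tensor of fixed order and dimension $n$ is represented by some matrix of operator norm at most 1. In randomized time $\exp(\mathrm{poly}(1/\gamma,\log n))$ we compute starting vectors from which the power method reaches every eigenvector of robustness margin at least $\gamma$. For the rank-one matrices in an arbitrary subspace whose local convergence rate is at most $\theta$, with $\theta$ bounded away from 1, the time is $n^{O(1+\log n/\log(1/\theta))}$. For fixed $\theta$ the order of this exponent is optimal. As an application, for large $n$, every tensor of order at least 4 generated by an equiangular tight frame of at most $(1-\epsilon)n^{3/2}$ vectors can be decomposed in polynomial time. Up to $n^{2-\epsilon}$ vectors, a list containing the frame can be computed in polynomial time.

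## 1 Introduction

We write $S^d(\mathbb R^n)$ for the space of real symmetric tensors of order $d$ and dimension $n\ge2$. A *decomposition* of $T\in S^d(\mathbb R^n)$ is an expression

$$T=\sum_{i=1}^m\lambda_i v_i^{\otimes d}$$

with unit vectors $v_i\in\mathbb R^n$ and nonzero real weights $\lambda_i$. The contraction of $T$ with $j$ copies of a vector $x$ is $T\cdot x^j$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ is the operator norm.

A unit vector $v$ is an *eigenvector* of $T$ with eigenvalue $\lambda$ if $T\cdot v^{d-1}=\lambda v$. The *tensor power method* iterates the map

$$x\mapsto \frac{T\cdot x^{d-1}}{\|T\cdot x^{d-1}\|}.$$

An eigenvector is *robust* if the iteration converges to it, up to sign, from every sufficiently close starting vector.

When the $v_i$ are orthonormal, they are the robust eigenvectors and random starts find them [1]. The manuscript [10] proposed to extend this to equiangular tight frames, by proving that the frame vectors are robust and concluding that they can be found efficiently. Robustness was studied in [22]. The conclusion does not follow from the definition, because a ball of small constant radius occupies an exponentially small part of the sphere. The purpose of this article is to supply that step. We first need a scale on which to measure robustness.

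**Definition 1.1.** An $n^{\lfloor d/2\rfloor}\times n^{\lceil d/2\rceil}$ matrix $M$ *represents* $T$ if

$$T\cdot x^d=\langle x^{\otimes\lfloor d/2\rfloor},Mx^{\otimes\lceil d/2\rceil}\rangle\quad\text{for all }x\in\mathbb R^n.$$

The tensor is *normalized* if it is given together with such a matrix and $\|M\|_{\rm op}\le1$. For an eigenvector $v$ with eigenvalue $\lambda$, put $Q=I-vv^\top$ and

$$A_v=(d-1)\,Q\,(T\cdot v^{d-2})\,Q,$$

regarded as an operator on $v^\perp$. The *margin* of $v$ is $|\lambda|-\|A_v\|_{\rm op}$.

Up to sign, $A_v/\lambda$ is the derivative of the power iteration at $v$, so a positive margin implies robustness. The Hessian of $T\cdot x^d$ on the sphere at $v$ is $d(A_v-\lambda I)$.

**Example 1.2.** Let $W$ be a space of symmetric matrices, with orthogonal projector $P_W$. Then $P_W$ represents a normalized tensor $T_W$ of order 4, with $T_W\cdot x^4=\|P_W(xx^\top)\|^2$. Every unit vector with $xx^\top\in W$ is an eigenvector with eigenvalue 1. Iterating with $T_W$ is the unshifted subspace power method of [17].

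It matters here that any representing matrix is allowed. When $W$ is the whole space, the usual flattening of $T_W$ has norm $(n+2)/3$.

**Definition 1.3.** Unit vectors $v_1,\dots,v_m\in\mathbb R^n$ form an *equiangular tight frame* (ETF) if $\sum_i v_iv_i^\top=\frac mnI$ and $|\langle v_i,v_j\rangle|=\alpha$ for all $i\ne j$. In that case $\alpha^2=\frac{m-n}{n(m-1)}$.

**Example 1.4.** The vectors $(\pm1,\dots,\pm1)/\sqrt6$ with an even number of minus signs, taken up to sign, form an ETF of 16 vectors in $\mathbb R^6$. So do those with an odd number. In both families any four signs are independent and uniform, so the two frames have the same tensor $\sum v_i^{\otimes4}$. Thus an ETF need not be determined by its tensor.

We consider the following problems.

**Problem 1.5.** How many eigenvectors of a given margin can a normalized tensor have, and how quickly can all of them be found?

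**Problem 1.6.** For which sizes $m$ can every ETF be recovered efficiently from its tensor?

Problem 1.5 is close to a question from quantum information, discussed in [4]: can the maximum of a normalized tensor on the sphere be approximated in quasi-polynomial time? This is known when $M$ has nonnegative entries [4], and for measurements performed with local operations and classical communication [7, 25]. For arbitrary $M$, the algorithms of [2, 5, 14] take time exponential in a power of $n$.

In Problem 1.6, orders $d\ge5$ yield to classical simultaneous diagonalization, and our interest is in $d=4$. There the global guarantees for worst-case frames in [16, 23] require $m=O(n)$, and [6] proves identifiability for $m<3n/2$. The algorithms of [9, 15, 21] reach ranks of order $n^2$. They rely on a global algebraic nondegeneracy condition, which holds for generic or perturbed components but need not hold for a structured frame.

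In Section 2 we give a procedure that produces starting vectors. In Section 3 we treat the simplest case, the rank-one matrices of Example 1.2. We bound the number with a given convergence rate, find all of them, and show that both results are essentially sharp.

Section 4 applies this to ETFs in high dimension. We obtain the decomposition for $m\le(1-\epsilon)n^{3/2}$ and a list containing the frame for $m\le n^{2-\epsilon}$, both in polynomial time. We also decompose tensors with well-conditioned incoherent components and random weights.

Section 5 contains the main theorem: for every normalized tensor, the eigenvectors of margin at least $\gamma$ can be found in time $\exp(\mathrm{poly}(1/\gamma,\log n))$. The theorem also answers the question from [4] whenever the Hessian at some maximizer has at most polylogarithmically many eigenvalues near zero. We do not settle that question for degenerate maxima, and we do not treat Problem 1.6 in order 3.

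Several ingredients come from earlier work.

- The spaces $\mathcal V_k$ of Section 3 appear in [15].
- Waiting for a Gaussian vector to correlate with the target is a device used in [21]. The operator to which we apply it is that of the quadratic pseudospectrum [8].
- The count in Section 3 was suggested by the bound of Kothari and Manohar for design locally correctable codes [18].
- Section 5 uses a lift to symmetric powers as in [12], the counting of excitations from the theory of Bose gases [19], and Chebyshev filtering as in [3].

Throughout, $d$ is fixed, and $c,C$ are positive constants that may depend on $d$. Running times count operations on real numbers. We allow Gaussian sampling, and diagonalization of a symmetric matrix at a cost polynomial in its size. "With high probability" means with probability at least $1-1/n$.

## 2 Starting Vectors

### 2.1 The Tensor Power Method

**Lemma 2.1.** *Let $v$ be an eigenvector of margin at least $\gamma>0$ of a normalized tensor. From any unit vector within $c\gamma$ of $v$, the power method converges to $v$ up to sign. Each step multiplies the tangent of the angle to the line $\mathbb Rv$ by at most $1-\gamma/2$.*

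*Proof.* We have $|T\cdot x^d|\le1$ on the sphere. Hence $|\lambda|\le1$, and by polarization the multilinear form of $T$ has norm at most $C$. For $u\perp v$ with $\|u\|\le1$,

$$T\cdot(v+u)^{d-1}=\lambda v+A_vu+O(\|u\|^2).$$

When $\|u\|\le c\gamma$, the new tangent is therefore at most

$$\frac{|\lambda|-\gamma+C\|u\|}{|\lambda|-C\|u\|^2}\,\|u\|\le(1-\gamma/2)\|u\|.\qquad\square$$

### 2.2 Finding Pinned Vectors

Let $\mathcal V\subseteq S^k(\mathbb R^n)$ be a subspace, and let $\Pi$ be the orthogonal projector of $(\mathbb R^n)^{\otimes k}$ onto it.

**Definition 2.2.** A unit vector $v$ is *$\delta$-pinned* by $\mathcal V$ if there is a unit tensor $\psi\in S^{k-1}(\mathbb R^n)$ with

$$\|(I-\Pi)(v\otimes\psi)\|^2+\sum_{i=1}^{n-1}\|\Pi(u_i\otimes\psi)\|^2\le\delta^2,$$

where $u_1,\dots,u_{n-1}$ is an orthonormal basis of $v^\perp$.

In words, $v$ is essentially the only vector that extends $\psi$ to an element of $\mathcal V$. Such a vector can be found without knowing $\psi$.

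**Proposition 2.3.** *Given $\mathcal V$ and $0<\delta<1/6$, one can compute in randomized time $n^{O(k/\delta^2)}$ a list of unit vectors which, with probability at least $1-2^{-n}$, comes within $12\delta$ of every $\delta$-pinned vector.*

*Proof.* On the space $\mathcal V\oplus S^{k-1}(\mathbb R^n)$, of dimension $N\le2n^k$, define the symmetric operators

$$B_i(\phi,\psi)=\big(\Pi(e_i\otimes\psi),\ \phi\cdot e_i\big),\qquad i=1,\dots,n.$$

Put $\tau^2=4\log(8N)/\delta^2$. One trial has three steps.

1. Draw $y=g/\tau$, with $g$ a standard Gaussian vector in $\mathbb R^n$.
2. Compute a unit eigenvector $\Phi$ for the least eigenvalue of $\sum_i(B_i-y_i)^2$.
3. Return the vector $z$ with coordinates $z_i=\langle\Phi,B_i\Phi\rangle$.

Fix a $\delta$-pinned vector $v$ with its tensor $\psi$. Write $\bar B_i=B_i-\langle v,e_i\rangle$, $\Delta=\sum_i\bar B_i^2$ and $\Gamma=\sum_i g_i\bar B_i$. For $\Psi=(\Pi(v\otimes\psi),\psi)$, the number $\langle\Psi,\Delta\Psi\rangle$ is exactly the left side in Definition 2.2. Since $\|\Psi\|\ge1$, we may rescale $\Psi$ to a unit vector with $\langle\Psi,\Delta\Psi\rangle\le\delta^2$.

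First suppose that the trial is run with $y=v+g/\tau$. Then $\Phi$ minimizes the quadratic form of $\Delta-\frac2\tau\Gamma$. For symmetric matrices $H,H_i$, Lieb's concavity theorem gives

$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_i g_iH_i\Big)\le\operatorname{tr}\exp\Big(H+\tfrac12\sum_iH_i^2\Big);$$

see [24, Sections 3 and 4]. Thus $\mathbb E\operatorname{tr}\exp(\frac\tau2\Gamma-\frac{\tau^2}8\Delta)\le N$. By Markov's inequality,

$$\tfrac2\tau\Gamma\preceq\tfrac12\Delta+\delta^2I$$

with probability at least $7/8$. Also $\langle\Psi,\Gamma\Psi\rangle\ge0$ with probability at least $1/2$. When both hold,

$$\tfrac12\langle\Phi,\Delta\Phi\rangle-\delta^2\le\langle\Phi,(\Delta-\tfrac2\tau\Gamma)\Phi\rangle\le\langle\Psi,(\Delta-\tfrac2\tau\Gamma)\Psi\rangle\le\delta^2.$$

Hence $\|z-v\|^2\le\langle\Phi,\Delta\Phi\rangle\le4\delta^2$ with probability at least $3/8$.

The density of the law of $v+g/\tau$ with respect to that of $g/\tau$ has second moment $e^{\tau^2}$. By Cauchy–Schwarz, the actual trial gives $\|z-v\|\le2\delta$ with probability at least $p=e^{-\tau^2}/8=n^{-O(k/\delta^2)}$.

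Take a maximal set of pinned vectors with pairwise distances greater than $4\delta$. Their success events are disjoint, so the set has at most $1/p$ members. After $\lceil p^{-1}(n+\log(1/p))\rceil$ trials, each member has had a success, except with probability $2^{-n}$. Every pinned vector is then within $6\delta$ of an output. Normalizing the outputs at most doubles this distance. $\square$

## 3 Rank-One Matrices in a Subspace

Let $W$ be any space of symmetric $n\times n$ matrices, and let $v$ be a unit vector with $vv^\top\in W$. Differentiating $T_W\cdot x^3=P_W(xx^\top)x$ gives $\langle u,A_vu\rangle=2\|P_W(uv^\top)\|^2$ for $u\perp v$. The local convergence rate of the power method at $v$ is therefore

$$\theta(v)=2\max_{u\perp v,\ \|u\|=1}\|P_W(uv^\top)\|^2,$$

and the margin is $1-\theta(v)$. For $0<\theta<1$, let $X_\theta(W)$ be the set of such $v$, up to sign, with $\theta(v)\le\theta$. Put

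$$q=\frac2\theta-1\ge\frac1\theta,\qquad [k]=1+q+\dots+q^{k-1}.$$

**Theorem 3.1.** *For every $W$ and every $0<\theta<1$,*

$$|X_\theta(W)|\le\prod_{k\ge1}\Big(1+\frac{n-1}{[k]}\Big).\tag{3.1}$$

*Fix $\theta_0<1$. If $\theta\le\theta_0$, then in randomized time $n^{O(1+\log n/\log q)}$ one can compute starting vectors from which, with probability at least $1-2^{-n}$, the power method for $T_W$ reaches every element of $X_\theta(W)$. Accuracy $\eta$ takes $O(\log(1/\eta))$ iterations. The implied constants depend only on $\theta_0$.*

For fixed $\theta$, the logarithm of the bound (3.1) is $(1+o(1))\frac{\log^2n}{2\log q}$. For $\theta\le n^{-\epsilon}$ the running time is polynomial. Nothing is assumed about the dimension of $W$ or about its other rank-one elements.

### 3.1 Proof of Theorem 3.1

Fix $v\in X_\theta(W)$. We claim that

$$q\,\|QYv\|^2\le\|QY\|^2\qquad\text{for all }Y\in W.\tag{3.2}$$

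Let $b=QYv$ and $Y'=Y-(v^\top Yv)vv^\top$. Then $Y'\in W$, so

$$\|b\|^2=\langle Y',bv^\top\rangle\le\sqrt{\theta/2}\,\|b\|\,\|Y'\|.$$

Since $\|Y'\|^2=\|b\|^2+\|QY\|^2$, this gives (3.2).

Let $\mathcal V_1=\mathbb R^n$. For $k\ge2$, let $\mathcal V_k$ consist of the tensors in $S^k(\mathbb R^n)$ all of whose matrix slices lie in $W$. It contains $v^{\otimes k}$, and it is computed by linear algebra. Let $\Pi_k$ be its projector.

For $F\in\mathcal V_k$ put $F_j=F\cdot v^{k-j}$ and

$$b_j=\|(Q\otimes I)F_j\|^2=\|F_j\|^2-\|F_{j-1}\|^2,\qquad 1\le j\le k,$$

where $Q$ acts on the first slot. Summing (3.2) over the slices of $F_{j+1}$ gives $b_{j+1}\ge qb_j$. Hence $\|F\|^2\ge\sum_jb_j\ge[k]\,b_1$. For a unit vector $u\perp v$ we have $\langle F,u\otimes v^{\otimes(k-1)}\rangle^2\le b_1$, and so

$$\|\Pi_k(u\otimes v^{\otimes(k-1)})\|^2\le1/[k].\tag{3.3}$$

*The algorithm.* By (3.3), the choice $\psi=v^{\otimes(k-1)}$ shows that $v$ is $\delta$-pinned by $\mathcal V_k$ once $[k]\ge n/\delta^2$. Take $\delta=c(1-\theta_0)$ and $k=1+\lceil\log(n/\delta^2)/\log q\rceil$. Now apply Proposition 2.3 and Lemma 2.1.

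*The count.* Choose $N$ distinct elements of $X_\theta(W)$. Let $\omega_k$ be the average of $(vv^\top)^{\otimes k}$ over them, and let $h_k=-\operatorname{tr}\omega_k\log\omega_k$, with $h_0=0$. The tensors $v^{\otimes k}$ become orthonormal as $k\to\infty$, so $h_k\to\log N$.

The relative entropy $\mathsf D(\omega\|\sigma)=\operatorname{tr}\omega(\log\omega-\log\sigma)$ does not increase under a measurement [20]. In particular, if $\omega$ has trace 1 and is supported in the range of a projector $\Pi$, then $\mathsf D(\omega\|\sigma)\ge-\log\operatorname{tr}\Pi\sigma$. Using (3.3),

$$h_k-h_{k-1}=-\mathsf D(\omega_k\|I\otimes\omega_{k-1})\le\log\operatorname{tr}\Pi_k(I\otimes\omega_{k-1})\le\log\Big(1+\frac{n-1}{[k]}\Big).$$

Summing over $k$ proves (3.1). $\square$

### 3.2 Sharpness

**Theorem 3.2.** *(a) Let $p\ge4$ be a power of 2, let $\theta=2/(p^2-p)$, and let $n=p^{2N}$. There is a space $W$ with*

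$$\log|X_\theta(W)|\ge\frac{\log^2n}{2\log p^2}.$$

*(b) Fix $0<\theta<1$, and assume the randomized exponential time hypothesis. No algorithm running in time $n^{o(\log n)}$ finds an element of $X_\theta(W)$, to accuracy $1/n$, whenever one exists.*

In (a) we have $q=p^2-p-1$, so the leading constant given by (3.1) is asymptotically exact as $p\to\infty$. A lower bound like (b) without the robustness promise appears in [11].

*Proof.* (a) Index the coordinates by $a\in\mathbb F_{p^2}^N$, and write $a^*$ for the conjugate transpose. Let $W$ consist of the real matrices whose $(a,b)$ entry depends only on $aa^*+bb^*$. Each Hermitian $N\times N$ matrix $H$ gives a unit vector

$$v_H(a)=n^{-1/2}(-1)^{\operatorname{Tr}(a^*Ha)},$$

where $\operatorname{Tr}$ is the trace from $\mathbb F_p$ to $\mathbb F_2$. Clearly $v_Hv_H^\top\in W$. Rescaling $a$ multiplies $a^*Ha$ by an arbitrary element of $\mathbb F_p$, so $v_H$ determines $H$. Since $v_H(0)>0$, we obtain $p^{N^2}$ distinct lines, which is the stated number.

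It remains to bound their rates. Changing the signs of the coordinates according to $v_H$ preserves $W$, so we need only consider the constant vector $v_0$. Every element of $W$ is invariant under $(a,b)\mapsto(a,b)U$ for each unitary $2\times2$ matrix $U$ over $\mathbb F_{p^2}$. Averaging over $U$ is thus a projector onto a space containing $W$. For a unit vector $u\perp v_0$,

$$\|P_W(uv_0^\top)\|^2\le\mathbb E_U\,\frac1n\sum_{a,b}u(a)\,u(U_{11}a+U_{21}b).$$

The expression being averaged is zero if $U_{21}\ne0$, and at most 1 otherwise. The group has $p(p+1)(p^2-1)$ elements, of which $(p+1)^2$ have $U_{21}=0$. Hence $\theta(v_0)\le2/(p^2-p)$.

(b) Fix $p$ with $2/(p^2-p)\le\theta$. The functions $\operatorname{Tr}(a^*Ha)$ form a binary linear code of dimension $r=N^2\log_2p=\Theta(\log^2n)$. Gaussian elimination finds coordinates $a_1,\dots,a_r$ on which the $v_H$ take every sign pattern.

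Take a monotone 1-in-3-SAT instance on $r$ variables. For each clause $\{i,j,l\}$ impose the equation

$$Y(e_{a_i}+e_{a_j}+e_{a_l}-e_0)=0,$$

and let $W'\subseteq W$ be the resulting space. A satisfying assignment gives some $v_H\in X_\theta(W')$, because passing to a subspace cannot increase the rate.

Conversely, matrices in $W$ have constant diagonal. So if $vv^\top\in W'$, all entries of $v$ are $\pm n^{-1/2}$, and declaring variable $i$ true when $v(a_i)=-v(0)$ satisfies every clause. The supposed algorithm would therefore solve the instance in time $2^{o(r)}$. By sparsification [13] and the standard linear-size reduction from 3-SAT, this contradicts the hypothesis. $\square$

## 4 ETF Decomposable Tensors

Let $T=\sum_{i=1}^m\lambda_iv_i^{\otimes d}$ with $d\ge4$. If the matrices $v_iv_i^\top$ are linearly independent, then so are the tensors $v_i^{\otimes(d-2)}$. The matrix slices of $T$ then span

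$$W=\operatorname{span}\{v_1v_1^\top,\dots,v_mv_m^\top\},$$

so $W$ can be computed from $T$.

For a target accuracy $\eta$, we run the algorithm of Theorem 3.1 and discard every result $z$ for which $zz^\top$ is farther than $2\eta$ from $W$. We call what remains *the list*. It contains an $\eta$-approximation of each element of $X_\theta(W)$. The running times below omit a factor $\log(1/\eta)$.

**Theorem 4.1.** *Fix $\epsilon>0$ and let $n$ be sufficiently large. Let $v_1,\dots,v_m$ be any ETF in $\mathbb R^n$, and let $T=\sum_i\lambda_iv_i^{\otimes d}$, with $d\ge4$ and nonzero weights. The following algorithms succeed with high probability.*

*(a) A list that approximates every $\pm v_i$ can be computed in time $n^{O(1/\epsilon)}$ if $m\le n^{2-\epsilon}$, and in time $n^{O_\epsilon(\log n)}$ if $m\le(1-\epsilon)\binom{n+1}2$.*

*(b) If $m\le(1-\epsilon)n^{3/2}$, then $T$ has no other decomposition with at most $m$ terms, and the decomposition can be computed in polynomial time.*

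*Proof.* (a) Put $\rho=m/n$. The Gram matrix of the $v_iv_i^\top$ is $(1-\alpha^2)I+\alpha^2\mathbf 1\mathbf 1^\top$, so they are independent. For $Y\in W$,

$$\sum_i(v_i^\top Yv_i)\,v_iv_i^\top=(1-\alpha^2)Y+\alpha^2\rho\,(\operatorname{tr}Y)I,\tag{4.1}$$

as one checks on $Y=v_jv_j^\top$. Since $I\in W$, it follows that for every matrix $Y$,

$$\sum_i(v_i^\top Yv_i)^2=(1-\alpha^2)\|P_WY\|^2+\alpha^2\rho\,(\operatorname{tr}Y)^2.\tag{4.2}$$

Let $u\perp v$ be unit vectors with $vv^\top\in W$. By (4.1), $\sum_i\langle v_i,v\rangle^2\langle v_i,u\rangle^2=\alpha^2\rho$. Taking $Y=uv^\top$ in (4.2) gives

$$\theta(v)=\frac{2\alpha^2\rho}{1-\alpha^2}=\frac{m-n}{\binom n2}.$$

This is at most $2m/n^2$ and at most $m/\binom{n+1}2$. Theorem 3.1 now gives (a).

(b) Let $z$ be a unit vector with $zz^\top$ within distance $\beta$ of $W$, where $\beta^2\le\epsilon/2$. Put $p_i=\langle v_i,z\rangle^2$. By (4.2), $\sum_ip_i^2\ge1-\beta^2$.

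The Gram matrix of any $j$ frame vectors has operator norm at most $1+j\alpha$. Therefore $\sum_i(p_i-\alpha)_+\le1$. Since $\sum_ip_i=\rho$ and $\alpha\le n^{-1/2}$,

$$\sum_ip_i^2\le\alpha\rho+\max_ip_i\le1-\epsilon+\max_ip_i.$$

So some frame vector $v$ has $t=|\langle v,z\rangle|\ge\sqrt{\epsilon/2}$.

Apply (3.2) at this $v$, with $\theta=2/\sqrt n$ and $Y=P_W(zz^\top)$. We obtain

$$t\|Qz\|-\beta\le\sqrt\theta\,(\|Qz\|+\beta).$$

For large $n$ we have $\sqrt\theta\le t/2$, and then $\|Qz\|\le6\beta/\sqrt\epsilon$.

With $\beta=2\eta$, this shows that every member of the list approximates a frame vector. We merge near duplicates and solve a linear system for the weights.

With $\beta=0$, it shows that $W$ has no other rank-one elements. In any decomposition with at most $m$ terms, the corresponding rank-one matrices span a space containing $W$. That space equals $W$ by dimension, which proves uniqueness. $\square$

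No ETF has more than $\binom{n+1}2$ vectors, and the rate equals 1 exactly at that size. This includes the Mercedes-Benz frame, for which [10] observes that every vector is fixed in order 4. Beyond the range of (b), we do not show how to select an ETF from the list when the weights are equal.

Equiangularity can be replaced by incoherence. With random weights, the selection can then be made over the whole range.

**Corollary 4.2.** *Fix $\epsilon>0$ and let $n$ be sufficiently large. For unit vectors $v_1,\dots,v_m\in\mathbb R^n$, let $\mu=\max_{i\ne j}|\langle v_i,v_j\rangle|$ and $\rho=\|\sum_iv_iv_i^\top\|_{\rm op}$. Let $\sigma$ be the least eigenvalue of the matrix $(\langle v_i,v_j\rangle^2)$. Suppose that*

$$\sigma\ge n^{-2}\qquad\text{and}\qquad2\mu^2\rho\le\sigma n^{-\epsilon}.$$

*If the $\lambda_i$ are independent and uniform in $[1,2]$, then with high probability the decomposition of $\sum_i\lambda_iv_i^{\otimes4}$ can be computed in time $n^{O(1/\epsilon)}$.*

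When $\mu=O(n^{-1/2})$, $\rho=O(m/n)$ and $\sigma=\Omega(1)$, this permits $m$ of order $n^{2-\epsilon}$, with no randomness in the vectors.

*Proof.* For a unit vector $u\perp v_j$,

$$\|P_W(uv_j^\top)\|^2\le\sigma^{-1}\sum_{i\ne j}\langle v_i,v_j\rangle^2\langle v_i,u\rangle^2\le\mu^2\rho/\sigma.$$

So $\theta(v_j)\le n^{-\epsilon}$, and the list approximates every $v_j$. It has $N\le n^{O(1/\epsilon)}$ members, and it is independent of the weights because it is computed from $P_W$. Take $\eta\le(nN)^{-C}$ with $C$ large.

For $z$ in the list, write $P_W(zz^\top)=\sum_ic_i(z)v_iv_i^\top$. If $z$ is an $\eta$-approximation of $v_j$, then $\|c(z)-e_j\|\le2n\eta$. The pseudoinverse of the square flattening of $T$, evaluated on the pair $zz^\top,z'z'^\top$, equals

$$\sum_ic_i(z)c_i(z')/\lambda_i.$$

Call $z,z'$ *neighbors* if this has modulus at most $5n\eta$. Approximations of distinct components are neighbors.

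Each $1/\lambda_i$ has density at most 4. A pair with some $|c_i(z)c_i(z')|\ge\eta^{2/3}$ is therefore a pair of neighbors with probability at most $40n\eta^{1/3}$. By a union bound we may assume that this never happens.

Keep $z$ if the matrix with columns $P_W(z'z'^\top)$, over its neighbors $z'$, has $(m-1)$-st singular value at least $1/(2n)$. Approximations of components are kept, since $\sqrt\sigma\ge1/n$. If $z$ has two coefficients of modulus at least $\eta^{1/3}$, all these columns lie within $2\eta^{1/3}$ of a space of dimension $m-2$, so $z$ is discarded. Every vector that is kept is thus within $O(m\eta^{1/3})$ of some $\pm v_i$. We merge near duplicates and solve for the weights. $\square$

## 5 General Symmetric Tensors

In Section 3 the tensor $v\otimes v$ was an exact top eigenvector of the representing matrix. We now remove that restriction. We also allow saddle points and a few nearly flat directions.

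**Theorem 5.1.** *Fix $d\ge3$. Given a normalized tensor $T\in S^d(\mathbb R^n)$, an integer $s\ge0$ and numbers $\gamma,\delta\in(0,1)$, one can compute in randomized time*

$$\exp\big((s+1/\gamma+1/\delta+\log n)^{O(1)}\big)$$

*a list of unit vectors with the following property. With high probability, it comes within $\delta$ of every eigenvector $v$ for which $A_v-\lambda I$ has at most $s$ eigenvalues in $(-\gamma,\gamma)$.*

**Corollary 5.2.** *(a) A normalized tensor has at most $\exp(\mathrm{poly}(1/\gamma,\log n))$ eigenvectors of margin at least $\gamma$. In that time one can compute starting vectors from which, with high probability, the power method converges linearly to all of them.*

*(b) If some maximizer of $T\cdot x^d$ on the sphere satisfies the hypothesis of Theorem 5.1, then the maximum can be approximated within $d\delta$ in the time stated there.*

*Proof.* For (a), take $s=0$ and $\delta=c\gamma$, and use Lemma 2.1. For (b), take the best vector in the list. The function $T\cdot x^d$ is $d$-Lipschitz on the sphere. $\square$

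By Theorem 3.2, quasi-polynomial cannot be improved to polynomial in (a). We have not optimized the power of $\log n$. Some condition on the Hessian is needed in Theorem 5.1, since every unit vector is an eigenvector of the normalized tensor with $T\cdot x^4=\|x\|^4$.

To prove the theorem, we lift the eigenvector equation to a linear map $G$ on $S^k(\mathbb R^n)$. Near $v^{\otimes k}$, the approximate kernel of $G$ has small dimension. We enlarge the meanings of "near" and "approximate" step by step, until this dimension fails to double. At that step $v$ is pinned.

### 5.1 Lifting the Eigenvector Equation

We may assume that $d$ is even. Indeed, for odd $d$ consider the form $x_0\,(T\cdot x^d)$ on $\mathbb R^{n+1}$. It is represented by $e_0\otimes M$ padded with zeros, so it is normalized. Put

$$\tilde v=\frac{e_0+\sqrt d\,v}{\sqrt{d+1}},\qquad\kappa=\frac{d^{d/2}}{(d+1)^{(d+1)/2}}.$$

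Differentiation shows that $\tilde v$ is an eigenvector with eigenvalue $\kappa\lambda$. The operator $A_{\tilde v}-\kappa\lambda I$ is the direct sum of $\kappa(A_v-\lambda I)$ and a $1\times1$ block. So it suffices to apply the even case with $s+1$, $\kappa\gamma$ and $\delta/4$, drop the coordinate $x_0$, and normalize.

Let $d=2\ell$. Averaging does not increase the operator norm. We may therefore assume that $M$ is symmetric and is invariant under permutations of its $\ell$ input slots and of its $\ell$ output slots. Set

$$\Lambda=s+\gamma^{-2}+\delta^{-1}+\log n,\qquad R=\lceil C_*\Lambda^2\rceil,\qquad t=R^4,\quad J=R^5,\quad k=R^{10}.$$

Here $C_*$ is a sufficiently large constant, on which the other constants do not depend. For $\lambda'\in\frac1k\mathbb Z\cap[-1,1]$ define

$$G:S^k(\mathbb R^n)\to\mathbb R^n\otimes S^{k-1}(\mathbb R^n),\qquad GF=(I\otimes\mathrm{Sym})(M\otimes I^{\otimes(k-\ell)})F-\lambda'F,$$

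where $\mathrm{Sym}$ is the orthogonal projector onto symmetric tensors. Put $L=kG^\top G$, so that $0\preceq L\preceq4kI$.

The algorithm runs through all $\lambda'$, and through all spaces $\mathcal V$ spanned by the eigenvectors of $L$ with eigenvalue at most some threshold. It applies Proposition 2.3, with parameter $\delta/12$, to each. This takes the stated time, even with enough repetitions for a union bound. We must show that every $v$ in the theorem is $(\delta/12)$-pinned by one of these spaces.

Fix such a $v$, and fix $\lambda'$ with $|\lambda'-\lambda|\le1/k$. Define symmetric matrices $B,K$ that vanish on $v$ and satisfy, for $u,w\perp v$,

$$\langle u,Bw\rangle=\langle u\otimes v^{\otimes(\ell-1)},M(w\otimes v^{\otimes(\ell-1)})\rangle,$$

$$\langle u,Kw\rangle=(\ell-1)\langle u\otimes w\otimes v^{\otimes(\ell-2)},Mv^{\otimes\ell}\rangle.$$

Put $D=\ell B-\lambda Q$. Differentiating $T\cdot x^{d-1}=(Mx^{\otimes\ell})\cdot x^{\ell-1}$ gives

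$$A_v-\lambda I=D+K\ \text{ on }v^\perp,\qquad\|D\|_{\rm op}\le\ell+1,\qquad\|K\|\le\ell.\tag{5.1}$$

The last bound is in the Euclidean norm, and it holds because $\|Mv^{\otimes\ell}\|\le1$.

Expand tensors using $\mathbb R^n=\mathbb Rv\oplus v^\perp$. A tensor has *level at most $j$* if each of its terms has at most $j$ factors from $v^\perp$. The map $G$ changes the level by at most $\ell$, and $L$ changes it by at most $d$. In a symmetric tensor, the positions of the factors from $v^\perp$ are uniformly distributed. So if $F\in S^k(\mathbb R^n)$ has level at most $j$, then

$$\|(Q^{\otimes p}\otimes I)F\|\le(j/k)^{p/2}\|F\|.\tag{5.2}$$

For a matrix $Y$, write $Y^{(1)}$ for its action on the first slot, and put

$$Z_YF=(I\otimes\mathrm{Sym})\big(Y\otimes v^{\otimes(\ell-2)}\otimes(F\cdot v^\ell)\big).$$

In this formula $Y$ is regarded as a tensor of order 2. Note that $X^{(1)}Z_Y=Z_{XY}$.

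**Lemma 5.3.** *Let $F\in S^k(\mathbb R^n)$ be a unit tensor of level at most $j\le k$. Then*

$$GF=D^{(1)}F+Z_KF+O\big((j+1)/k\big),\tag{5.3}$$

*and for every matrix $Y$ with $Yv=0$,*

$$\|Z_YF\|\le\|Y^{(1)}F\|+\|Y\|/\sqrt{k-1}.\tag{5.4}$$

*In particular, $\langle F,LF\rangle\le C_1(j+1)$ for a constant $C_1\ge1$.*

*Proof.* For $S\subseteq\{1,\dots,\ell\}$, let $Q_S$ act by $Q$ on the slots in $S$ and by $vv^\top$ on the other $\ell-|S|$ slots. Then $M=\sum_{S,S'}Q_SMQ_{S'}$, and each term has operator norm at most 1. Give this term the *weight* $w=|S\setminus\{1\}|+|S'|$.

Its contribution to $GF$ lies in $\mathbb R^n\otimes S^{k-1}(\mathbb R^n)$ and has level at most $j+\ell$. Pair it with a unit tensor of that kind, and apply (5.2) to $F$ and to the last $k-1$ slots of the test tensor. The contribution has norm $O(((j+1)/k)^{w/2})$. Thus all terms of weight at least 2 belong to the error in (5.3).

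Terms with $|S|+|S'|=1$ vanish, because $v$ is an eigenvector. Three kinds of terms remain.

- The term $S=S'=\emptyset$ is $\lambda(vv^\top)^{\otimes\ell}$.
- The terms with $S=\{1\}$ and $|S'|=1$ together act on symmetric tensors as $\ell B\otimes(vv^\top)^{\otimes(\ell-1)}$.
- The terms with $S=\{1,b\}$ and $S'=\emptyset$ together contribute $Z_KF$.

In the first two kinds, replace $(vv^\top)^{\otimes(\ell-1)}$ on slots $2,\dots,\ell$ by the identity. This adds only terms of weight at least 2. Since $\lambda vv^\top+\ell B-\lambda'I=D+(\lambda-\lambda')I$, we obtain (5.3).

For (5.4), put $F'=\mathrm{Sym}(v^{\otimes(\ell-2)}\otimes(F\cdot v^\ell))\in S^{k-2}(\mathbb R^n)$. Then $Z_YF=\sum_ie_i\otimes\mathrm{Sym}(Y^\top e_i\otimes F')$. For any vector $u$,

$$\|\mathrm{Sym}(u\otimes F')\|^2=\frac{\|u\|^2\|F'\|^2+(k-2)\|F'\cdot u\|^2}{k-1}.$$

Hence $\|Z_YF\|^2\le\|Y\|^2/(k-1)+\|Y^{(1)}F'\|^2$. The sum of $Y^\top Y$ over all slots is positive semidefinite and commutes with $\mathrm{Sym}$. As $Yv=0$, this gives

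$$(k-2)\|Y^{(1)}F'\|^2\le(k-\ell)\|Y^{(1)}(F\cdot v^\ell)\|^2\le(k-2)\|Y^{(1)}F\|^2,$$

which proves (5.4). The last assertion follows from (5.1)–(5.4). $\square$

### 5.2 The Approximate Kernel

The next lemma is the only place where the hypothesis on the Hessian is used.

**Lemma 5.4.** *Let $\mathcal Z\subseteq S^k(\mathbb R^n)$ be a space of tensors of level at most $J$, on which $\langle F,LF\rangle\le(2C_1+9)\|F\|^2$. Then $\dim\mathcal Z\le2^{R-2}$.*

*Proof.* By (5.1), $K$ has at most $4\ell^2/\gamma^2$ eigenvalues of modulus greater than $\gamma/2$. Hence $\|Du\|\ge\frac\gamma2\|u\|$ on a subspace of $v^\perp$ of codimension at most $s+4\ell^2/\gamma^2$. At most that many eigenvalues of $D$ on $v^\perp$ lie in $(-\gamma/2,\gamma/2)$. Call these eigenvalues small.

Let $D^+$ invert $D$ on its other eigenspaces in $v^\perp$ and vanish on their orthogonal complement. Put $X=D^+K$. Then $\|D^+\|_{\rm op}\le2/\gamma$ and $\|X\|\le2\ell/\gamma$.

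Let $\mathcal S_0\subseteq v^\perp$ be spanned by the eigenvectors of $D$ with small eigenvalue, together with the left singular vectors of $X$ with singular value greater than $1/2$. Its dimension is at most $C(s+\gamma^{-2})$. Put

$$\mathcal S_j=\mathcal S_0+X\mathcal S_0+\dots+X^j\mathcal S_0,$$

and let $\Theta_j$ project onto the orthogonal complement of $\mathcal S_j$ in $v^\perp$. For $j\ge1$,

$$\Theta_jD^+D=\Theta_j,\qquad\Theta_jX=\Theta_jX\Theta_{j-1},\qquad\|\Theta_jX\|_{\rm op}\le\tfrac12.$$

Let $F\in\mathcal Z$ be a unit tensor. Both $\|GF\|$ and the error in (5.3) are $O(k^{-1/2})$, because $J=\sqrt k$. Apply $\Theta_jD^+$ to the first slot of (5.3), and use (5.4) with $Y=\Theta_jX$. We get

$$\|\Theta_j^{(1)}F\|\le\tfrac12\|\Theta_{j-1}^{(1)}F\|+\frac C{\gamma\sqrt k}.$$

For $j=\lceil\log_2k\rceil$, it follows that $k\|\Theta_j^{(1)}F\|^2\le b$, where $b=\lceil C\gamma^{-2}\rceil$.

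Choose an orthonormal basis of $\mathbb R^n$ adapted to $v$, $\mathcal S_j$ and the range of $\Theta_j$. Expand $F$ in the corresponding orthonormal basis of monomials. Then $k\|\Theta_j^{(1)}F\|^2$ is the mean number of factors from the range of $\Theta_j$, weighted by the squared coefficients.

So every nonzero $F\in\mathcal Z$ involves a monomial of level at most $J$ with at most $b$ such factors. Projection onto these monomials is therefore injective on $\mathcal Z$, and

$$\dim\mathcal Z\le n^b(J+1)^{\dim\mathcal S_j}\le\exp\big(C(\Lambda^2+\Lambda\log^2R)\big).$$

This is at most $2^{R-2}$ when $C_*$ is large. $\square$

Put $\eta=1/(nk)$. For $0\le r\le R$, define:

- $E_r=2C_1+r/R$;
- $\Pi_r$, the spectral projector of $L$ for $[0,E_r]$;
- $P_r$, the projector onto symmetric tensors of level at most $rt$;
- $\mathcal U_r$, the span of the eigenvectors of $P_r\Pi_rP_r$ with eigenvalue at least $\eta$.

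A tensor in $\mathcal U_r$ may overlap only slightly with the range of $\Pi_r$. One further step in both level and threshold makes the overlap almost complete.

**Lemma 5.5.** *For $r<R$ there is a space $\mathcal Z_r\subseteq S^k(\mathbb R^n)$ with $\dim\mathcal Z_r=\dim\mathcal U_r$, whose elements $\zeta$ have level at most $(r+1)t-1$ and satisfy*

$$\|(I-\Pi_{r+1})\zeta\|^2\le2\eta\|\zeta\|^2.\tag{5.5}$$

*Proof.* Let $f$ be the Chebyshev polynomial of degree $h=\lfloor(t-1)/d\rfloor$, rescaled to the interval $[E_{r+1},6C_1J]$. Then $|f|\le1$ on that interval. On $[0,E_r]$, the standard growth estimate gives

$$|f|\ge\frac12\Big(1+\frac2{\sqrt{6C_1JR}}\Big)^h\ge e^{cR}\ge\frac1\eta,$$

since $\sqrt{JR}=R^3$ and $h\ge cR^4$.

Let $\mathcal Z_r=f(L)\,\mathcal U_r$. Its elements have level at most $rt+hd\le(r+1)t-1$. For $\xi\in\mathcal U_r$ and $\zeta=f(L)\xi$,

$$\|\zeta\|^2\ge\eta^{-2}\|\Pi_r\xi\|^2\ge\eta^{-1}\|\xi\|^2.$$

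Thus the dimension is preserved. Moreover, the spectral component of $\zeta$ in $(E_{r+1},6C_1J]$ has squared norm at most $\|\xi\|^2\le\eta\|\zeta\|^2$.

For the component above $6C_1J$, put $a=\lfloor J/d\rfloor$. The tensors $\zeta,L\zeta,\dots,L^a\zeta$ all have level at most $2J$. By Lemma 5.3, the compression of $L$ to those levels has norm at most $3C_1J$. Hence $\|L^a\zeta\|\le(3C_1J)^a\|\zeta\|$. This component therefore has squared norm at most $4^{-a}\|\zeta\|^2\le\eta\|\zeta\|^2$. $\square$

### 5.3 Proof of Theorem 5.1

By (5.5), every $\zeta\in\mathcal Z_r$ satisfies

$$\langle\zeta,L\zeta\rangle\le(E_R+8k\eta)\|\zeta\|^2\le(2C_1+9)\|\zeta\|^2.$$

Lemma 5.4 gives $\dim\mathcal U_r\le2^{R-2}$ for all $r<R$.

On the other hand, $\langle v^{\otimes k},Lv^{\otimes k}\rangle\le C_1$ by Lemma 5.3. Markov's inequality gives $\|\Pi_0v^{\otimes k}\|^2\ge1/2$, so $\dim\mathcal U_0=1$. The dimension cannot more than double at each of the first $R-1$ steps. At the first step $r$ where it does not,

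$$\dim\mathcal U_r\ge1\qquad\text{and}\qquad\dim\mathcal U_{r+1}\le2\dim\mathcal U_r.\tag{5.6}$$

Let $\Pi=\Pi_{r+1}$, extended by zero to $(\mathbb R^n)^{\otimes k}$. We show that its range pins $v$.

For $\zeta\in\mathcal Z_r$, (5.2) gives

$$\|\zeta-v\otimes(\zeta\cdot v)\|^2\le\frac Jk\|\zeta\|^2.$$

Hence the space $\mathcal Y=\{\zeta\cdot v:\zeta\in\mathcal Z_r\}$ has the same dimension as $\mathcal U_r$. Together with (5.5), this also shows that every unit $\psi\in\mathcal Y$ satisfies

$$\|(I-\Pi)(v\otimes\psi)\|^2\le CJ/k.\tag{5.7}$$

Let $u_1,\dots,u_{n-1}$ be an orthonormal basis of $v^\perp$. Each $u_i\otimes\psi$ has level at most $(r+1)t$. By the definition of $\mathcal U_{r+1}$,

$$\|\Pi(u_i\otimes\psi)\|^2\le\|P_{\mathcal U_{r+1}}(u_i\otimes\psi)\|^2+\eta.$$

Sum the first term on the right over $i$ and over an orthonormal basis of $\mathcal Y$. By (5.2) and (5.6), the sum is

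$$\operatorname{tr}\big(P_{\mathcal U_{r+1}}(Q\otimes P_{\mathcal Y})\big)\le\operatorname{tr}\big(P_{\mathcal U_{r+1}}(Q\otimes I)\big)\le\frac Jk\dim\mathcal U_{r+1}\le\frac{2J}k\dim\mathcal Y.$$

Some unit $\psi\in\mathcal Y$ therefore has

$$\sum_i\|\Pi(u_i\otimes\psi)\|^2\le\frac{2J}k+n\eta\le\frac{3J}k.\tag{5.8}$$

Since $J/k=R^{-5}$, the bounds (5.7) and (5.8) add up to at most $(\delta/12)^2$. Thus $v$ is $(\delta/12)$-pinned by one of the spaces that the algorithm examines. Proposition 2.3 completes the proof. $\square$
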